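# SHARP FUNCTIONAL INEQUALITIES FOR POSTERIORS AFTER STABLE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditioning on the output of a stable procedure multiplies the data law by the exponential of a Lipschitz function. We determine how much this can damage the standard dimension-free functional inequalities. If the law has log-Sobolev constant $C$ and the log-likelihood is $\eta$-Lipschitz, the posterior has log-Sobolev constant at most a universal multiple of $Ce^{\theta^2/2}/(1+\theta)$, where $\theta=\eta\sqrt C$. No convexity is needed, and a Gaussian attains this order. This is the sharp form of the Aida–Shigekawa theorem for Lipschitz perturbations. Talagrand's transportation inequality instead has a threshold. It survives for $\theta<2$, with a loss of exact order $(2-\theta)^{-2}$. For $\theta>2$, one Laplace-noised release can leave every posterior without a spectral gap. The transportation–information inequality always survives, with loss $e^{(1+o(1))\theta^2}$. This last bound comes from integrating a mean-square drift profile.

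## 1 INTRODUCTION

Once a result computed from a dataset has been released, later reasoning about that dataset takes place under a conditional law. The original law may satisfy a log-Sobolev or transportation inequality. Such an inequality gives concentration, passes to independent copies without loss, and controls the convergence of Langevin sampling. To use these tools after the release, one needs to know whether the conditional law inherits the inequality, and with what constant.

Let $X\sim P$, and let $g$ be the log-likelihood of the released output. The posterior is $Q_g=e^gP/\mathbb E_Pe^g$. Metric privacy with parameter $\eta$ means that $g$ is $\eta$-Lipschitz. Anonymous (n.d.) introduced the *posterior drift profile*

$$\Theta_P(\eta)=\sup_{\mathrm{Lip}(g)\le\eta}W_1(Q_g,P)$$

and integrated it along tilts to bound posterior tails around the original mean. That method is designed to bypass functional inequalities for $Q_g$, so it leaves open which of them hold.

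The same question is classical in perturbation theory. For bounded $g$, the log-Sobolev constant grows by a factor of at most $e^{\mathrm{osc}(g)}$ (Holley & Stroock, 1987), and Talagrand's inequality is also preserved (Gozlan et al., 2011). For Lipschitz $g$, Aida & Shigekawa (1994) proved that the log-Sobolev constant stays finite. For each inequality, with best constant $C_\star$, we study the *perturbation factor*

$$\Lambda_\star(\theta)=\sup\{C_\star(Q_g):\ C_\star(P)\le1,\ \mathrm{Lip}(g)\le\theta,\ \mathbb E_Pe^g<\infty\}.$$

Here $P$ ranges over laws with a density on Euclidean spaces of every dimension. By scaling, $C_\star(P)\le C$ implies $C_\star(Q_g)\le C\Lambda_\star(\eta\sqrt C)$, and no smaller bound in terms of $C$ and $\eta$ is valid.

### 1.1 Main results and contributions

Table 1: Perturbation factors. The symbol $\asymp$ hides universal constants, and $o(1)$ refers to $\theta\to\infty$. The upper bound in the last row is known (Cattiaux & Guillin, 2022).

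| Inequality | $\Lambda_\star(\theta)$ | Result |
|---|---|---|
| Log-Sobolev | $\asymp e^{\theta^2/2}/(1+\theta)$ | Theorem 1 |
| Transportation–information | $e^{(1+o(1))\theta^2}$ | Theorem 3 |
| Talagrand | $\asymp(1-\theta/2)^{-2}$ for $\theta<2$, otherwise $\infty$ | Theorem 4 |
| Poincaré | $(1-\theta/2)^{-2}$ for $\theta<2$, otherwise $\infty$ | Theorem 4 |

**The Gaussian is the worst log-Sobolev law, up to a constant.** Theorem 1 identifies both the exponent and the polynomial prefactor, on any Polish metric space. The best earlier dimension-free bound we know for large $\theta$ is $e^{\theta^2+4\theta}$, and it requires strong log-concavity (Brigati & Pedrotti, 2024). Our proof converts a function of small posterior energy into an almost Lipschitz statistic, and then integrates along tilts of the original law.

**Talagrand's inequality has a threshold.** This inequality is equivalent to dimension-free Gaussian concentration (Gozlan, 2009). Theorem 4 shows that the Aida–Shigekawa theorem is false for it, already in the plane, and that the failure begins exactly at $\theta=2$. In particular, a linear drift profile for every product $P^{\otimes n}$ does not give the posterior a spectral gap.

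**A profile that does control the posterior.** Replacing the supremum of $|\nabla g|$ by its root mean square gives a larger profile. Twice its integral bounds the logarithm of the posterior Poincaré constant, up to a shift and a linear term (Theorem 2). The coefficient two is optimal. Appendix D gives detailed comparisons and credits.

## 2 FUNCTIONAL INEQUALITIES AND TILTS

Let $(\Omega,d)$ be a Polish metric space and put $|\nabla f|(x)=\limsup_{y\to x}|f(y)-f(x)|/d(x,y)$, with value zero at isolated points. A *test function* is a bounded Lipschitz function. Write $\mathrm{Ent}_P(h)=\mathbb E_Ph\log h-\mathbb E_Ph\log\mathbb E_Ph$.

**Definition 1 (Best constants).** *The constants $C_{\rm LS}(P)$, $C_{\rm TI}(P)$, $C_{\rm T}(P)$ and $C_{\rm PI}(P)$ are the least $C\in[0,\infty]$ such that, respectively,*

$$\begin{aligned}
\mathrm{Ent}_P(f^2)&\le2C\,\mathbb E_P|\nabla f|^2,\\
W_2(f^2P,P)^2&\le4C^2\,\mathbb E_P|\nabla f|^2\qquad(\mathbb E_Pf^2=1),\\
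W_2(R,P)^2&\le2C\,D_{\rm KL}(R\|P),\\
\mathrm{Var}_P(f)&\le C\,\mathbb E_P|\nabla f|^2,
\end{aligned}$$

*for all test functions $f$ and probability laws $R$.*

The upper bound in Theorem 1 holds in this generality. Elsewhere, $\Omega$ is Euclidean and $P$ has a density. In that setting,

$$C_{\rm PI}\le C_{\rm T}\le C_{\rm TI}\le C_{\rm LS}\tag{1}$$

(Otto & Villani, 2000; Bobkov et al., 2001; Guillin et al., 2009a;b).

We use four standard facts, all in Bakry et al. (2014).

- *Bakry–Émery:* a $\kappa$-strongly log-concave law has $C_{\rm LS}\le1/\kappa$.
- *Holley–Stroock:* a bounded score $g$ multiplies $C_{\rm LS}$ and $C_{\rm PI}$ by at most $e^{\mathrm{osc}(g)}$.
- *Herbst:* if $C_{\rm LS}(P)\le1$, then $\log\mathbb E_Pe^{g-\mathbb E_Pg}\le\mathrm{Lip}(g)^2/2$.
- *Rothaus:* $\mathrm{Ent}(f^2)\le\mathrm{Ent}((f-\mathbb Ef)^2)+2\mathrm{Var}(f)$ under any law.

The letter $K$ denotes a universal constant that may change between occurrences. We also apply $W_2^2$ to finite measures of equal mass, where it is homogeneous of degree one and subadditive.

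Clipping $g$ at $\pm N$ preserves its Lipschitz bound, and the clipped tilts converge to $Q_g$ in total variation. Test functions have bounded values and slopes, and $W_2$ is weakly lower semicontinuous. Uniform upper bounds on $C_{\rm LS}(Q_g)$, $C_{\rm TI}(Q_g)$ and $C_{\rm PI}(Q_g)$ therefore need only be proved for bounded scores.

## 3 THE LOG-SOBOLEV INEQUALITY: THE SHARP COST OF A TILT

**Theorem 1 (Sharp Lipschitz perturbation).** *Let $C_{\rm LS}(P)\le C$ and $\mathrm{Lip}(g)\le\eta$, and put $\theta=\eta\sqrt C$. Then*

$$C_{\rm LS}(Q_g)\le KC\,\frac{e^{\theta^2/2}}{1+\theta}.\tag{2}$$

*Conversely, for $P=N(0,C)$ on the line and every $\eta\ge0$, some $\eta$-Lipschitz score has $C_{\rm PI}(Q_g)\ge K^{-1}Ce^{\theta^2/2}/(1+\theta)$.*

Rescale the metric so that $C=1$. Enlarging $\eta$ if necessary, assume $\eta\ge1$. Take $g$ bounded with $\mathbb E_Pe^g=1$, and write $Q=Q_g$.

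Suppose $f$ has very small energy under $Q$. Where $f^2e^g$ is large, its logarithm is then nearly $\eta$-Lipschitz, so Herbst's bound should nearly apply. We need a signed version of this logarithm that behaves well near zero. Let $\psi$ be the odd function with

$$\psi'(t)=2\big(1+\sqrt{|t|}\big)^{-2}.$$

With $r=\sqrt{|t|}$, integration gives $|\psi(t)|=4\log(1+r)-4r/(1+r)$. Hence

$$e^{-4}t^2\le e^{|\psi(t)|}\le(1+r)^4.\tag{3}$$

**Lemma 1 (Herbst's bound with an energy error).** *If a test function $f$ satisfies $4\mathbb E_Q|\nabla f|^2\le\eta$, then $v=\psi(fe^{g/2})$ satisfies*

$$\log\mathbb E_Pe^v\le\frac{\eta^2}2+\max\{\mathbb E_Pv,-\eta\}+K.$$

*Proof.* Put $r=|fe^{g/2}|^{1/2}$ and $b=2e^{g/2}|\nabla f|$, so that $\mathbb E_Pb^2\le\eta$. The product and chain rules give

$$|\nabla v|\le\kappa\eta+\frac b{(1+r)^2},\qquad\kappa=\frac{r^2}{(1+r)^2}<1.\tag{4}$$

Convexity gives $(\kappa\eta+y)^2\le\kappa\eta^2+y^2/(1-\kappa)$. Since $1-\kappa\ge(1+r)^{-1}$, we also have

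$$|\nabla v|^2\le\eta^2+\frac{b^2}{(1+r)^3}.\tag{5}$$

Let $Z(s)=\mathbb E_Pe^{sv}$ and $H(s)=s^{-1}\log Z(s)$, extended continuously by $H(0)=\mathbb E_Pv$. The log-Sobolev inequality for $e^{sv/2}$ yields

$$H'(s)=\frac{\mathrm{Ent}_P(e^{sv})}{s^2Z(s)}\le\frac{\mathbb E_P[e^{sv}|\nabla v|^2]}{2Z(s)}.$$

By (3), $e^{sv}\le(1+r)^{4s}$. Use (5) for $s\le3/4$, and use (4) with Minkowski's inequality for $3/4<s\le1$. This gives

$$H'(s)\le\frac{\eta^2}2+\frac\eta{2Z(s)}+\mathbf 1_{\{s>3/4\}}\frac{\eta^{3/2}}{\sqrt{Z(s)}}.\tag{6}$$

Put $m=\max\{\mathbb E_Pv,-\eta\}$, and let $s_0$ be the largest $s\in[0,1]$ with $H(s)\le m+s\eta^2/2$. For $s>s_0$ we have $Z(s)\ge\exp(s^2\eta^2/2-s\eta)$. Integrate (6) over $[s_0,1]$ and substitute $u=s\eta$. In the last term $\eta\le4u/3$, so

$$H(1)\le m+\frac{\eta^2}2+\frac12\int_0^\infty e^{u-u^2/2}\,du+\int_0^\infty\sqrt{4u/3}\;e^{u/2-u^2/4}\,du.$$

Both integrals are finite. □

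The bound (5) has no term linear in $b$. This allows an energy of order $\eta$ and produces the prefactor in (2).

*Proof of Theorem 1.* Put $B=e^{\eta^2/2}/\eta\ge1$. By homogeneity, it suffices to show that $\mathbb E_Q|\nabla f|^2\le1/B$ implies $\mathrm{Ent}_Q(f^2)\le K$.

**Step 1: couple the two signs.** Apply Lemma 1 to $\pm\frac12e^{\eta^2/4}f$ and use the lower bound in (3). Since $\psi$ is odd, there is a real number $m$, depending on $f$, such that

$$\mathbb E_Qf_+^2\le K_1\max\{e^m,e^{-\eta}\},\qquad\mathbb E_Qf_-^2\le K_1\max\{e^{-m},e^{-\eta}\}.\tag{7}$$

Here $K_1\ge1$ is universal.

**Step 2: bound the moderate values.** Let $F$ be $f$ minus a $Q$-median, and put $\tau_0=2\sqrt{K_1}$. For $\tau\ge\tau_0$, apply (7) to $F-\tau$. Its negative part has second moment at least $\tau^2/2>K_1$, which forces $e^m\le2K_1/\tau^2$. Treating $-F$ in the same way gives

$$\mathbb E_Q(|F|-\tau)_+^2\le K(\tau^{-2}+e^{-\eta}).$$

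For $\tau_0\le\tau\le\tau_1:=\tau_0\eta$, the right side is at most $K\tau^{-2}$, and hence $Q(|F|>2\tau)\le K\tau^{-4}$. With $u=(|F|-\tau_1)_+$, it follows that

$$\mathbb E_Q(|F|\wedge2\tau_1)^3\le K,\qquad\mathbb E_Qu^2\le K\eta^{-2}.\tag{8}$$

**Step 3: bound the large values.** Every test function $w$ satisfies

$$\mathrm{Ent}_Q(w^2)\le8\,\mathbb E_Q|\nabla w|^2+3\eta^2\,\mathbb E_Qw^2.\tag{9}$$

To see this, normalize $R=w^2Q$ to be a probability. The log-Sobolev inequality for $we^{g/2}$ gives $D_{\rm KL}(R\|P)\le4\mathbb E_Q|\nabla w|^2+\eta^2$. The entropy variational inequality gives

$$D_{\rm KL}(R\|Q)=D_{\rm KL}(R\|P)-\mathbb E_Rg\le2D_{\rm KL}(R\|P)+\log\mathbb E_Pe^{-g}.$$

Herbst's bound for $\pm g$, with $\mathbb E_Pe^g=1$, bounds the last term by $\eta^2$. This proves (9). Taking $w=u$ and using (8), we obtain $\mathbb E_Qu^2\log u^2\le K$.

**Step 4: combine the ranges.** On $\{|F|\le2\tau_1\}$ we have $F^2\log(e+F^2)\le K(1+|F|^3)$. On the complement, $|F|\le2u$, so the same quantity is at most $K(1+u^2\log u^2)$. Thus $\mathbb E_QF^2\log(e+F^2)\le K$. In particular $|\mathbb E_QF|\le K$, so the bound persists for $F-\mathbb E_QF=f-\mathbb E_Qf$. Rothaus's inequality now gives $\mathrm{Ent}_Q(f^2)\le K$, proving (2).

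**Step 5: sharpness.** Let $P=N(0,1)$. For $\eta<1$, take $g=0$. For $\eta\ge1$, take $g(x)=\log\cosh(\eta x)$. Then

$$Q_g=\tfrac12N(-\eta,1)+\tfrac12N(\eta,1),\qquad\frac{dQ_g}{dP}=e^{-\eta^2/2}\cosh(\eta x).\tag{10}$$

Let $f(x)$ be $\eta x$ clipped to $[-1,1]$. Its variance is at least $Q_g(|x|\ge\eta)\ge1/2$. Its energy is $\eta^2Q_g(|x|\le1/\eta)\le2\eta e^{-\eta^2/2}$. Hence $C_{\rm PI}(Q_g)\ge B/4$. □

**Reading the bound after selection.** If a release is $\eta$-metrically private, (2) applies to each of its posteriors. The posterior may be multimodal, and the original law need not be log-concave. The theorem also gives the sharp order for a much-studied class of mixtures.

**Corollary 1 (Gaussian mixtures).** *If $\mu$ is supported in a Euclidean ball of radius $R$, then in every dimension*

$$C_{\rm LS}\big(\mu*N(0,tI)\big)\le Kt\,\frac{e^{R^2/(2t)}}{1+R/\sqrt t}.$$

*Two equally weighted antipodal atoms attain this order.*

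*Proof.* Center the ball at zero. The density relative to $N(0,tI)$ is $\int e^{\langle x,y\rangle/t-|y|^2/(2t)}\mu(dy)$, whose logarithm is $R/t$-Lipschitz. Apply Theorem 1. Sharpness follows from Step 5 when $R\ge\sqrt t$. Otherwise it follows because each coordinate has variance at least $t$. □

## 4 SPECTRAL GAPS FROM INTEGRATED DRIFT

Without a log-Sobolev inequality, a drift profile can still control the posterior. It must allow scores whose gradient is small only on average.

**Definition 2 (Mean-square drift profile).** *With the supremum taken over test functions, put*

$$\overline\Theta_P(u)=\sup\{W_1(f^2P,P):\ \mathbb E_Pf^2=1,\ 4\mathbb E_P|\nabla f|^2\le u^2\}.$$

When $f^2P=Q_g$, the constraint reads $\mathbb E_{Q_g}|\nabla g|^2\le u^2$. Thus $\Theta_P\le\overline\Theta_P$. Bounds on $\overline\Theta_P$ are the $W_1$ transportation–information inequalities of Guillin et al. (2009a).

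**Theorem 2 (Posterior spectral gap).** *If $C_{\rm PI}(P)\le1$, $\mathrm{Lip}(g)\le\eta$ and $\mathbb E_Pe^g<\infty$, then*

$$C_{\rm PI}(Q_g)\le4(1+\eta^2)\exp\Big(16\eta+2\int_0^\eta\overline\Theta_P(u+2)\,du\Big).\tag{11}$$

*Proof.* We split the score into a part that the energy absorbs and a part of controlled oscillation. Assume $\eta>0$ and $g$ bounded. All expectations are under $P$. The function $G=(g-\mathbb Eg)/\eta$ is centered and 1-Lipschitz, so its variance is at most one. Define

$$\omega(x)=\mathrm{Leb}\{u\in[0,\eta]:\ \overline\Theta_P(u+2)<|x|-8\}.$$

For $j\in\mathbb Z$, let $\chi_j(x)=\cos(\pi(x-4j)/8)$ on $|x-4j|\le4$, and zero elsewhere. Replace $\chi_{-1},\chi_0,\chi_1$ by the single function $\chi_*=(\chi_{-1}^2+\chi_0^2+\chi_1^2)^{1/2}$. The resulting family satisfies $\sum\chi_j^2=1$ and $4\sum(\chi_j')^2\le1$.

Let $h$ be a test function with $\mathbb E[\chi_*(G)h]=0$, and put $h_j=\chi_j(G)h$. The central piece has mean zero. By Chebyshev's inequality, each other piece vanishes outside a set of probability $1/16$. The Poincaré inequality therefore gives $4\mathbb E|\nabla h_j|^2\ge3\mathbb Eh_j^2$ for every piece.

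For $|j|\ge2$, the law proportional to $h_j^2P$ shifts the mean of $G$ by at least $4(|j|-1)$. This is at least $|x|-8$ for every $x\in\operatorname{supp}\chi_j$. If $\omega(x)>0$ for such an $x$, Definition 2 gives $4\mathbb E|\nabla h_j|^2\ge(\omega(x)+2)^2\mathbb Eh_j^2$. Also, $\omega=0$ on $\operatorname{supp}\chi_*$. Thus every piece satisfies

$$\mathbb E[(\omega(G)^2+3)h_j^2]\le4\mathbb E|\nabla h_j|^2.$$

Sum over the pieces and use $\sum|\nabla h_j|^2=|\nabla h|^2+h^2\sum|\nabla(\chi_j\circ G)|^2$. This gives

$$\mathbb E[(\omega(G)^2+2)h^2]\le4\mathbb E|\nabla h|^2.\tag{12}$$

Let $\phi$ be a primitive of $\omega$. Given a test function $f$, take $h=(f-c)e^{\phi(G)/2}$, with $c$ chosen so that $\mathbb E[\chi_*(G)h]=0$. Cauchy–Schwarz gives

$$4|\nabla h|^2\le(1+\omega(G)^2)\big(h^2+4e^{\phi(G)}|\nabla f|^2\big).$$

Substituting into (12) shows that $C_{\rm PI}(Q_{\phi(G)})\le4(1+\eta^2)$. The remaining score $\eta G-\phi(G)$ has oscillation at most

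$$\int_{\mathbb R}(\eta-\omega(x))\,dx=\int_0^\eta2\big(8+\overline\Theta_P(u+2)\big)\,du.$$

The Holley–Stroock bound completes the proof. □

**Theorem 3 (Transportation–information).** *For every $\theta\ge0$,*

$$\Lambda_{\rm TI}(\theta)\le K(1+\theta^2)e^{\theta^2+20\theta}.$$

*Moreover, $\theta^{-2}\log\Lambda_{\rm TI}(\theta)\to1$ as $\theta\to\infty$. The coefficient two in (11) cannot be decreased.*

*Proof idea (full proof in Appendices A and C.3).* If $C_{\rm TI}(P)\le1$, then $\overline\Theta_P(u)\le u$, and Theorem 2 gives the posterior a spectral gap. The gap transports the bounded part of a density. The inequality for $P$ transports the rest. For the lower bound, we attach to $P$ a thin filament of very small mass. The filament runs through both tails of $g$, so the tilt builds a barrier of height about $\theta^2/2$ in each tail.

## 5 TALAGRAND'S INEQUALITY: AN EXACT THRESHOLD

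**Theorem 4 (Threshold at two).** *For $0\le\theta<2$,*

$$(1-\theta/2)^{-2}=\Lambda_{\rm PI}(\theta)\le\Lambda_{\rm T}(\theta)\le K(1-\theta/2)^{-2}.$$

*Both factors are infinite for $\theta\ge2$.*

*Moreover, for every $\eta>2$ there is a law $P$, with positive density on a planar strip and $C_{\rm T}(P)\le1$, that has the following property. If $X\sim P$ and its first coordinate is released with Laplace noise of scale $1/\eta$, then the posterior given each possible output has $C_{\rm PI}=C_{\rm T}=\infty$.*

The positive part rests on the fact that losing the spectral gap is the only way to lose Talagrand's inequality.

**Proposition 1 (The gap is the only obstruction).** *If $C_{\rm T}(P)\le1$ and $\mathrm{Lip}(g)\le\eta$, then*

$$C_{\rm T}(Q_g)\le e^{K(1+\eta^2)}\big(1+C_{\rm PI}(Q_g)\big).$$

*Proof idea (full proof in Appendix B).* Decompose the likelihood into its level sets, and transport each layer using the inequality for $P$. Moving a distance $r$ changes the log-likelihood by at most $\eta r$, while the entropy removed is of order $r^2$. For very large densities, this halves the relative entropy. The spectral gap handles bounded densities, and we iterate.

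*Proof of the upper bounds in Theorem 4.* Let $C_{\rm PI}(P)\le1$, and take $g$ bounded and $\theta$-Lipschitz with $\mathbb E_Pe^g=1$. Given a test function $f$, choose $c$ so that $h=(f-c)e^{g/2}$ has $P$-mean zero. Then

$$\|h\|_{L^2(P)}\le\|\nabla h\|_{L^2(P)}\le\|\nabla f\|_{L^2(Q_g)}+\tfrac\theta2\|h\|_{L^2(P)}.$$

Hence $C_{\rm PI}(Q_g)\le(1-\theta/2)^{-2}$, as in Cattiaux & Guillin (2022). Combine this with (1) and Proposition 1. □

*Proof idea for the lower bounds (full proof in Appendix C).* The law is a comb inside a narrow strip. Its back is Gaussian. Its teeth are long and light, with density proportional to $e^{-\beta x}$ for some $\beta>2$. Transport can cross cheaply from a tooth to the back, whereas diffusion must travel along the tooth. Both $C_{\rm T}$ and $C_{\rm PI}$ are then close to $4/\beta^2$. A likelihood of slope $\beta$ flattens the teeth, and their escape times become unbounded.

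**Consequence for drift profiles.** Talagrand's inequality tensorizes. By Proposition 5 of Anonymous (n.d.), the law in Theorem 4 therefore has $\Theta_{P^{\otimes n}}(u)\le2u$ for all $n$ and $u$, in the Euclidean metric. So $\overline\Theta_P$ cannot be replaced by $\Theta_P$ in Theorem 2.

## 6 CONCLUSION

The chain of inequalities (1) splits under Lipschitz tilts. The two stronger inequalities always pass to the posterior, with optimal exponents $\theta^2/2$ and $\theta^2$. The two weaker ones pass uniformly exactly when $\theta<2$.

We have not optimized the universal constants, and $\Lambda_{\rm TI}$ is determined only to first order in its exponent. The proofs use the chain rule, so they do not cover discrete Dirichlet forms.

## REFERENCES

S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

S. Aida. Uniform positivity improving property, Sobolev inequalities, and spectral gaps. *J. Funct. Anal.*, 158, 1998.

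S. Aida and I. Shigekawa. Logarithmic Sobolev inequalities and spectral gaps: perturbation theory. *J. Funct. Anal.*, 126, 1994.

Anonymous. Posterior drift profiles for adaptive generalization and concentration. Manuscript under review, n.d.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

J.-B. Bardet, N. Gozlan, F. Malrieu, and P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli*, 24, 2018.

S. Bobkov, I. Gentil, and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 80, 2001.

G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205, 2024.

P. Cattiaux and A. Guillin. On quadratic transportation cost inequalities. *J. Math. Pures Appl.*, 86, 2006.

P. Cattiaux and A. Guillin. Functional inequalities for perturbed measures with applications to log-concave measures and to some Bayesian problems. *Bernoulli*, 28, 2022.

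H.-B. Chen, S. Chewi, and J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. *J. Funct. Anal.*, 281, 2021.

M. Fathi, D. Mikulincer, and Y. Shenfeld. Transportation onto log-Lipschitz perturbations. *Calc. Var. Partial Differential Equations*, 63, 2024.

N. Gozlan. A characterization of dimension free concentration in terms of transportation inequalities. *Ann. Probab.*, 37, 2009.

N. Gozlan, C. Roberto, and P.-M. Samson. A new characterization of Talagrand's transport-entropy inequalities and applications. *Ann. Probab.*, 39, 2011.

L. Gross. Invariance of intrinsic hypercontractivity under perturbation of Schrödinger operators. arXiv preprint, 2024.

A. Guillin, C. Léonard, L. Wu, and N. Yao. Transportation-information inequalities for Markov processes. *Probab. Theory Related Fields*, 144, 2009a.

A. Guillin, C. Léonard, F.-Y. Wang, and L. Wu. Transportation-information inequalities for Markov processes (II): relations with other functional inequalities. arXiv:0902.2101, 2009b.

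M. Gwóźdź. Caffarelli estimates under Lipschitz perturbations. arXiv:2609.04052, 2026.

R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 46, 1987.

Y. Liu. A new characterization of quadratic transportation-information inequalities. *Probab. Theory Related Fields*, 168, 2017.

D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. In *Geometric Aspects of Functional Analysis*. Springer, 2023.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173, 2000.

R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.*, 24, 2018.

B. Simon. Semiclassical analysis of low lying eigenvalues I. *Ann. Inst. H. Poincaré Sect. A*, 38, 1983.

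C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

D. Zimmermann. Bounds for logarithmic Sobolev constants for Gaussian convolutions of compactly supported measures. arXiv preprint, 2014.

## A BOUNDED DENSITIES AND THE TRANSPORTATION–INFORMATION BOUND

Put $\Phi(t)=t\log t-t+1$ and $\Psi(t)=t\log(1+t)$. The function $\Psi$ is convex and increasing on $[0,\infty)$. Elementary calculus gives, for $s,t\ge0$ and $L\ge1$,

$$\begin{gathered}
\Psi(s+t)\le2\Psi(s)+2\Psi(t),\qquad\tfrac12\Phi(t)\le\Psi(|t-1|)\le K\Phi(t),\\
(t-1)^2\le2L\,\Phi(t)\quad\text{if }t\le L.
\end{gathered}\tag{13}$$

Also $\mathrm{Ent}_\mu(k)\le\mathbb E_\mu\Phi(k)$, with equality for probability densities.

**Lemma 2 (Transport from a spectral gap).** *Let $C_{\rm PI}(\mu)\le A$.*

*(a) If $h\ge r\ge0$ is a probability density relative to $\mu$, then*
$$W_2(h\mu,\mu)^2\le\min\{4,1/r\}\,A\,\mathbb E_\mu(h-1)^2.$$

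*(b) If $0\le k\le L$, $L\ge1$ and $m=\mathbb E_\mu k$, then*
$$W_2(k\mu,m\mu)^2\le16AL\,\mathbb E_\mu(k-1)^2.$$

*Proof.* Part (a) is known (Peyre, 2018), and we recall the argument. For a test function $\varphi$, put $\varphi_t(x)=\inf_y\{\varphi(y)+|x-y|^2/(2t)\}$. This function is Lipschitz in $(t,x)$ and solves $\partial_t\varphi_t=-|\nabla\varphi_t|^2/2$ almost everywhere. Let $\tau$ increase from $0$ to $1$ on $[0,1]$, and put $h_t=1+\tau(t)(h-1)$. The Poincaré inequality and completion of the square give

$$\frac d{dt}\mathbb E_\mu[\varphi_th_t]=-\tfrac12\mathbb E_\mu[|\nabla\varphi_t|^2h_t]+\tau'\,\mathbb E_\mu[\varphi_t(h-1)]\le\frac{(\tau')^2A\,\mathbb E_\mu(h-1)^2}{2(1-(1-r)\tau)}.$$

Integrate with $\tau(t)=t$ or $\tau(t)=1-(1-t)^2$, and apply Kantorovich duality.

For (b), assume $m>0$. Part (a) bounds the cost by $4A\,\mathrm{Var}_\mu(k)/m$, which suffices when $m\ge1/2$. When $m<1/2$, use $\mathrm{Var}_\mu(k)/m\le L$ and $\mathbb E_\mu(k-1)^2\ge1/4$. □

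**Proof of the upper bound in Theorem 3.** Let $C_{\rm TI}(P)\le1$, and let $Q=e^gP$ with $g$ bounded and $\theta$-Lipschitz. Then $C_{\rm PI}(P)\le1$ and $\overline\Theta_P(u)\le u$. Theorem 2 gives

$$C_{\rm PI}(Q)\le A:=4(1+\theta^2)e^{\theta^2+20\theta}.$$

Let $u$ be a test function with $m=\mathbb E_Qu^2$. Apply the inequality for $P$ to $ue^{g/2}$ and to $e^{g/2}$. The triangle inequality through $mP$ gives

$$W_2(u^2Q,mQ)\le2\|\nabla u\|_{L^2(Q)}+2\theta\sqrt m.\tag{14}$$

Now let $\mathbb E_Qf^2=1$ and $\mathcal E=\mathbb E_Q|\nabla f|^2$. We may assume $f\ge0$. Then

$$\mathbb E_Q(f-1)^2=2(1-\mathbb E_Qf)\le2\mathrm{Var}_Q(f)\le2A\mathcal E.\tag{15}$$

Set $u=\min\{f,2(f-2)_+\}$ and $k=f^2-u^2$. These satisfy

$$u\le2|f-1|,\qquad|\nabla u|\le2|\nabla f|,\qquad0\le k\le16,\qquad|k-1|\le15|f-1|.$$

Transport $u^2Q$ by (14) and $kQ$ by Lemma 2(b). By (15),

$$W_2(f^2Q,Q)^2\le K(1+\theta^2A+A^2)\mathcal E\le KA^2\mathcal E.$$

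Thus $C_{\rm TI}(Q)\le KA$. □

## B FROM A POSTERIOR SPECTRAL GAP TO TALAGRAND'S INEQUALITY

We prove Proposition 1. Lipschitz functions are sub-Gaussian under $P$, so we can normalize $Q=e^gP$, and $D_{\rm KL}(Q\|P)=\mathbb E_Qg$ is finite. Jensen's inequality gives $\mathbb E_Pg\le0$. Therefore

$$W_2(Q,P)^2\le2(\mathbb E_Qg-\mathbb E_Pg)\le2\eta W_2(Q,P),$$

and so $W_2(Q,P)\le2\eta$.

For a probability $\mu$ and a finite measure $\nu=k\mu$, write $J_\mu(\nu)=\mathbb E_\mu\Psi(k)$. If $\nu$ has mass $m\le1$, then

$$D_{\rm KL}\big(\nu+(1-m)\mu\,\|\,\mu\big)\le\mathbb E_\mu[(1+k)\log(1+k)]\le J_\mu(\nu)+m.\tag{16}$$

### B.1 Transporting the layers of the likelihood

**Lemma 3 (Spreading).** *Let $\nu=kQ$ have mass $m\le1$ and $J=J_Q(\nu)<\infty$. Put $\Sigma=4J+8(1+\eta^2)m$. There is a measure $\nu'\ll Q$ of mass $m$ with*

$$W_2(\nu,\nu')^2\le\Sigma,\qquad J_Q(\nu')\le6m+4\eta\sqrt{m\Sigma}.$$

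*Proof.* For $t>0$, let $\nu_t=k\mathbf 1_{\{e^g>t\}}P$, with mass $m_t$ and $J_t=J_P(\nu_t)$. The integrals of $\nu_t$, $m_t$ and $J_t$ over $t$ are $\nu$, $m$ and $J$. We define a transport plan $\pi_t$ for each layer.

If $m_t\le1$, transport $\nu_t+(1-m_t)P$ optimally to $P$, and keep the part of the plan that starts from $\nu_t$. Its target is $r_tP$ with $0\le r_t\le1$. By (16), its cost is at most $2(J_t+m_t)$.

If $m_t>1$, transport $\nu_t$ optimally to $m_tQ$, and set $r_t=0$. Here $m_tD_{\rm KL}(\nu_t/m_t\|P)\le J_t$. The triangle inequality through $m_tP$ bounds the cost by $4J_t+8\eta^2m_t$.

The plans can be chosen measurably in $t$ (Villani, 2009, Corollary 5.22). Their integral has cost at most $\Sigma$. Its target is

$$\nu'=(m'+k')Q,\qquad m'\le m,\qquad k'=re^{-g},\qquad r=\int_0^\infty r_t\,dt.$$

Since $0\le r_t\le1$ and the logarithm is increasing and concave, at each point we have

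$$\int_0^\infty r_t\log(1+te^{-g})\,dt\ge\int_0^r\log(1+te^{-g})\,dt\ge\frac r2\log(1+k').$$

Under $\pi_t(dx,dy)$ we have $t<e^{g(x)}$, so $\log(1+te^{-g(y)})\le1+\eta|x-y|$. Integrate the preceding display against $P$ and apply Cauchy–Schwarz:

$$\tfrac12\mathbb E_Q\Psi(k')\le\int_0^\infty\!\!\int(1+\eta|x-y|)\,d\pi_t\,dt\le m+\eta\sqrt{m\Sigma}.$$

Finally, use (13) and $\Psi(m')\le m$. □

### B.2 Halving the entropy

Assume $A=C_{\rm PI}(Q)<\infty$, and put $L=\exp(2000(1+\eta^2))$. Let $R=hQ$ have $D=D_{\rm KL}(R\|Q)<\infty$.

Apply Lemma 3 to $\nu=h\mathbf 1_{\{h>L\}}Q$. On $\{h>L\}$ we have $h\log L\le\Psi(h)\le2\Phi(h)$. Hence

$$J\le2D,\qquad(1+\eta^2)m\le D/1000,\qquad\Sigma\le9D.$$

Put $R'=\nu'+(1-m)Q$. By (16),

$$D_{\rm KL}(R'\|Q)\le7m+4\eta\sqrt{m\Sigma}\le D/2.$$

The remaining density $k=h\mathbf 1_{\{h\le L\}}$ satisfies $(k-1)^2\le2L\Phi(h)$ everywhere. Lemma 2(b) transports $kQ$ to $(1-m)Q$ at cost at most $32AL^2D$. Therefore

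$$W_2(R,R')^2\le(9+32AL^2)D.$$

Iterate this construction. The successive laws converge to $Q$ in total variation, by Pinsker's inequality. The triangle inequality and lower semicontinuity give

$$W_2(R,Q)\le\frac{\sqrt{(9+32AL^2)D}}{1-2^{-1/2}}.$$

This proves Proposition 1. □

## C COMB LAWS AND THE LOWER BOUNDS

### C.1 The construction

Write points of the plane as $z=(x,y)$.

**Lemma 4 (Comb laws).** *Fix $\eta,\lambda>0$, $\delta\in(0,1)$, and the following data:*

- *a finite or infinite sequence of intervals $[a_j,b_j]$ with $a_{j+1}\le a_j-1$;*
- *a function $V$ on $\mathbb R$ with positive Lipschitz derivative, such that $U:=(V')^2/4-V''/2\ge\lambda$ almost everywhere;*
- *test functions $\varphi_j$ on $\mathbb R$ that vanish on $(-\infty,a_j]$ but not identically on $[a_j,b_j]$.*

*There is a law $P$ on a strip $\mathbb R\times(0,\rho)$, with positive density there, that has these properties.*

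*(a) $C_{\rm T}(P)\le\lambda^{-1}+\delta$.*

*(b) Every $\eta$-Lipschitz score $g$ that depends only on $x$ satisfies*

$$C_{\rm PI}(Q_g)\ge(1-\delta)\sup_j\frac{\int_{a_j}^{b_j}\varphi_j^2\,e^{g-V}dx}{\int_{a_j}^{b_j}(\varphi_j')^2e^{g-V}dx}.$$

*(c) Suppose there is one interval and $U\ge x^2/4$. Then $\mathbb E_P|z|^2\le\delta$. Each test function $f$ has a constant $c$ with $c^2\le2\mathbb E_Pf^2$ such that*

$$\mathbb E_P(f-c)^2\le(\lambda^{-1}+\delta)\,\mathbb E_P|\nabla f|^2,\qquad\mathbb E_P[|z|^2(f-c)^2]\le(4+\delta)\,\mathbb E_P|\nabla f|^2.$$

*Proof.* We choose, in this order, a small $\varepsilon\le1/2$, a small $\rho\le1$, small weights $w_j>0$, and a vertical density $p$. Constants $K_\varepsilon$ depend only on $\varepsilon$.

**Step 1: define the law.** Let $\gamma=N(0,\rho^2)$. Take disjoint closed intervals $\hat I_1<\hat I_2<\cdots$ in $(\rho/2,\rho)$ that accumulate only at $\rho$. Let $I_j$ be the middle third of $\hat I_j$. Let $\zeta_j$ be a Lipschitz cutoff equal to one on $I_j$ and zero outside $\hat I_j$. Define the back $M$, the stems $S$ and the teeth $T$ by

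$$\begin{aligned}
M&=\gamma(dx)\,p(y)\,dy,\\
S&=\frac1{2\rho}\sum_j\mathbf 1_{[a_j-1,a_j]}(x)\,\mathbf 1_{(0,\max I_j)}(y)\,\gamma(dx)\,dy,\\
T&=\sum_jw_j\mathbf 1_{[a_j,b_j]}(x)\,\mathbf 1_{I_j}(y)\,e^{-V(x)}dx\,dy.
\end{aligned}$$

Here $p\propto e^{-W}$ is a probability density on $(0,\rho)$, where $W$ is finite, convex, nondecreasing and zero on $(0,\rho/2]$. Thus $1/\rho\le p\le2/\rho$ on $(0,\rho/2]$. We can make $p$ as small as we wish on all the $\hat I_j$ at once. To do so, take $W(y)=\sum_jc_j(y-y_j)_+$ with large $c_j$, where $y_1=\rho/2$ and $y_j=\max\hat I_{j-1}$. For every such $p$, the Bakry–Émery and Holley–Stroock bounds give $C_{\rm LS}(M)\le2\rho^2$.

For small $w_j$, the $x$-marginal $\sigma$ of $S+T$ is at most $\gamma$. Put

$$P'=S+T+(\gamma-\sigma)(dx)\,p(y)\,dy,\qquad P=(1-\varepsilon)M+\varepsilon P'.$$

Both $P'$ and $P$ have $x$-marginal $\gamma$, and

$$\tfrac12M+\varepsilon(S+T)\le P\le M+\varepsilon(S+T).\tag{17}$$

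**Step 2: prove the Poincaré inequality.** For a test function $f$, put $c=\mathbb E_Mf$, $F=f-c$ and $\mathcal E=\mathbb E_P|\nabla f|^2$. By (17), $c^2\le2\mathbb E_Pf^2$ and $\int F^2dM\le4\rho^2\mathcal E$. On a vertical segment of height $\ell\in[\rho/2,\rho]$,

$$\frac1\rho\int_0^\ell F^2dy\le4\int_0^{\rho/2}F^2p\,dy+2\rho\int_0^\ell(\partial_yF)^2dy.$$

Integrating against $\gamma$ gives

$$\int F^2\,d(M+\varepsilon S)\le K\rho^2\mathcal E.\tag{18}$$

The density of $S$ is bounded below on each stem. Integrating along horizontal segments of stem $j$ gives $\int_{I_j}F(a_j,y)^2dy\le K_j\mathcal E$. The constant $K_j$ does not depend on the weights or on $p$.

For Lipschitz $u$ with $u(a_j)=0$, expand $\int_{a_j}^{b_j}(u'-V'u/2)^2e^{-V}\ge0$ and integrate by parts. Since $V'(b_j)>0$, this gives the Hardy inequality

$$\int_{a_j}^{b_j}Uu^2e^{-V}dx\le\int_{a_j}^{b_j}(u')^2e^{-V}dx.$$

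Apply it to $u=F(\cdot,y)-F(a_j,y)$. Choose the weights so that $\sum_jw_jK_j\int_{a_j}^{b_j}Ue^{-V}\le\varepsilon^2$. Minkowski's inequality then gives

$$\varepsilon\int UF^2\,dT\le(1+\varepsilon)^2\mathcal E.\tag{19}$$

By (17)–(19),

$$\mathbb E_PF^2\le A\mathcal E,\qquad A:=(1+\varepsilon)^2/\lambda+K\rho^2.\tag{20}$$

For (c), Gaussian integration by parts gives

$$\int x^2F^2dM\le2\rho^2\int F^2dM+4\rho^4\int(\partial_xF)^2dM.$$

On the single stem, $|x|\le|a_1|+1$. On the tooth, use (19) and $x^2\le4U$. Also $y^2\le\rho^2$ and $\mathbb E_P|z|^2\le2\rho^2$. Together with (18) and (20), these bounds prove (c) once $\varepsilon$ and $\rho$ are small.

**Step 3: transport small changes of density.** Let $R=hP$ have $D=\mathbb E_P\Phi(h)<\infty$. Put

$$E=\{|h-1|>\varepsilon\},\qquad u=(h-1)\mathbf 1_{E^c},\qquad\alpha=\varepsilon\,\mathbb E_{P'}u.$$

Define the probability law $R_1=\varepsilon(1+u)P'+(1-\varepsilon-\alpha)M$. Since $|\alpha|\le\varepsilon^2$, we have $R_1\ge(1-\varepsilon)P$. Joint convexity of $\chi^2$ and (13) give

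$$\chi^2(R_1\|P)\le\varepsilon\,\mathbb E_{P'}u^2+\frac{\alpha^2}{1-\varepsilon}\le\frac{\varepsilon\,\mathbb E_{P'}u^2}{1-\varepsilon}\le\frac{2(1+\varepsilon)}{1-\varepsilon}D.$$

Lemma 2(a) and (20) yield

$$W_2(R_1,P)^2\le2A(1+\varepsilon)(1-\varepsilon)^{-2}D.\tag{21}$$

**Step 4: transport large changes through the back.** The laws $R$ and $R_1$ share the part $\varepsilon h\mathbf 1_{E^c}P'$. Their remainders are

$$(1-\varepsilon)hM+\varepsilon h\mathbf 1_EP'\qquad\text{and}\qquad(1-\varepsilon-\alpha)M+\varepsilon\mathbf 1_EP'.$$

These have the same mass $m$. Each has the form $(1-\varepsilon)(k_1M+k_2P')$, where

$$\mathbb E_M\Psi(|k_1-1|)\le KD,\qquad0\le k_2\le(1+h)\mathbf 1_E.$$

The first bound follows from (13) and $\alpha^2\le KD$. On $E$ we have $1+h+\Psi(1+h)\le K_\varepsilon\Phi(h)$, so $\mathbb E_{P'}[k_2+\Psi(k_2)]\le K_\varepsilon D$.

Resample the vertical coordinate of $k_2P'$ from $p$. This costs at most $\rho^2\mathbb E_{P'}k_2$. It produces $\bar k_2M$, where $\bar k_2=\mathbb E_{P'}[k_2\mid x]$. By (13) and Jensen's inequality,

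$$\mathrm{Ent}_M(k_1+\bar k_2)\le4\,\mathbb E_M\Psi(|k_1-1|)+4\,\mathbb E_{P'}\Psi(k_2)\le K_\varepsilon D.$$

Since $C_{\rm T}(M)\le2\rho^2$, each remainder is within squared distance $K_\varepsilon\rho^2D$ of $mM$. Hence $W_2(R,R_1)^2\le K_\varepsilon\rho^2D$. Combine this with (21), and take first $\varepsilon$ and then $\rho$ small. This proves (a).

**Step 5: test the posterior on one tooth.** Normalize $g(0)=0$. Then $|g|\le\eta|x|$ and $\mathbb E_Pe^g\ge e^{-\eta\rho}$. Let $f_j=\varphi_j(x)\zeta_j(y)$. This function vanishes on every other tooth. It also vanishes on every stem, because stems $i\ge j$ lie in $\{x\le a_j\}$ and stems $i<j$ lie below $\hat I_j$.

Decrease the weights, and then choose $p$ small enough on each $\hat I_j$, so that

$$\begin{aligned}
e^{\eta\rho}\int_{\{f_j\ne0\}}e^{\eta|x|}\,d(M+\varepsilon T)&\le\frac\delta2,\\
\int|\nabla f_j|^2e^{\eta|x|}\,dM&\le\frac\delta2\,\varepsilon w_j|I_j|\int_{a_j}^{b_j}(\varphi_j')^2e^{-\eta|x|-V}dx.
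\end{aligned}$$

These choices do not affect Steps 2–4. The first bound gives $Q_g(f_j\ne0)\le\delta/2$, so $\mathrm{Var}_{Q_g}(f_j)\ge(1-\delta/2)\mathbb E_{Q_g}f_j^2$. By (17), the second shows that the energy of $f_j$ is at most $1+\delta/2$ times the contribution of tooth $j$. Taking the ratio proves (b). □

### C.2 Lower bounds in Theorem 4

The case $\theta=0$ is immediate. Fix $\eta>0$ and $\beta>2$. Apply Lemma 4 with

$$V(x)=\beta x,\qquad\lambda=\beta^2/4,\qquad[a_j,b_j]=[-2j,-j],\qquad\delta\le1-4/\beta^2.$$

Then $C_{\rm PI}(P)\le C_{\rm T}(P)\le1$. Take $\varphi_j(x)=e^{(\beta-\eta)x/2}\sin(\pi x/j)$ on $[-2j,-j]$, and zero elsewhere.

A Laplace release with output $\xi$ has score $g(x)=-\eta|x-\xi|$. For all large $j$, this equals $\eta x$ plus a constant on $[-2j,-j]$. The ratio in Lemma 4(b) is then

$$\Big(\frac{(\beta-\eta)^2}4+\frac{\pi^2}{j^2}\Big)^{-1}.$$

If $\eta>2$, choose $\beta=\eta$. Letting $j\to\infty$ gives $C_{\rm PI}(Q_g)=\infty$ for every $\xi$.

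If $\eta\le2$, we obtain $C_{\rm PI}(Q_g)\ge4(1-\delta)/(\beta-\eta)^2$. As $\beta\downarrow2$, this tends to $(1-\eta/2)^{-2}$, which is infinite at $\eta=2$. Since $C_{\rm T}\ge C_{\rm PI}$, all the lower bounds follow. □

### C.3 Lower bound in Theorem 3

Fix $\epsilon>0$, and let $\eta\ge1$ and $N\ge3$. Apply Lemma 4 to the single interval $[-\eta,\eta]$, with

$$V'(x)=|x|+N,\qquad\varphi(x)=\min\{1,(x+\eta)_+\}.$$

Here $U\ge(x^2+N^2-2)/4$, so part (c) applies with $\lambda=(N^2-2)/4$. Put $A=\lambda^{-1}+\delta$.

**The original law.** Let $f\ge0$ be a test function with $\mathbb E_Pf^2=1$ and energy $\mathcal E$. Fix $L\ge4$. Since $|c|\le2$, the measure $\nu=f^2\mathbf 1_{\{f>L\}}P$ is at most $(1-2/L)^{-2}(f-c)^2P$. Let $m$ be its mass. Transporting through the origin and using (c) gives

$$W_2(\nu,mP)\le(1-2/L)^{-1}\big(\sqrt{4+\delta}+\sqrt{A\delta}\big)\sqrt{\mathcal E}.$$

The remaining density $k=f^2\mathbf 1_{\{f\le L\}}$ satisfies $k\le L^2$ and $|k-1|\le(L+1)|f-1|$. By Lemma 2(b) and the argument for (15), moving $kP$ to $(1-m)P$ costs at most $32A^2L^2(L+1)^2\mathcal E$.

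Choose $L$ large, and then $N$ large and $\delta$ small, all depending only on $\epsilon$. The total cost is then at most $4(1+\epsilon)^2\mathcal E$, and $A\le1$. Hence

$$C_{\rm TI}(P)\le1+\epsilon,\qquad\overline\Theta_P(u)\le(1+\epsilon)u,\qquad C_{\rm PI}(P)\le1.$$

**The posterior.** Take $g=\eta x$. The function $g-V$ changes by $\eta^2-2N\eta$ from $-\eta$ to $\eta$. Its derivative has absolute value at most $N$ on the first and last unit subintervals. Lemma 4(b) gives

$$C_{\rm TI}(Q_g)\ge C_{\rm PI}(Q_g)\ge(1-\delta)\exp(\eta^2-2N\eta-2N).$$

Rescaling with $\theta=\eta\sqrt{1+\epsilon}$ gives $\liminf_{\theta\to\infty}\theta^{-2}\log\Lambda_{\rm TI}(\theta)\ge(1+\epsilon)^{-1}$. The integral in (11) is at most $(1+\epsilon)(\eta^2/2+2\eta)$, so its coefficient must be at least $2/(1+\epsilon)$. Letting $\epsilon\downarrow0$ proves both claims. □

## D COMPARISON WITH PRIOR WORK

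**Drift profiles.** The supremum over Lipschitz likelihoods and the viewpoint of integrating drift along tilts come from Anonymous (n.d.). That work controls statistics around their original mean and also covers discrete data. The present results concern inequalities satisfied by the posterior itself.

**Perturbation without convexity.** Aida & Shigekawa (1994) prove preservation of the log-Sobolev inequality under exponential integrability of $|\nabla g|^2$, a weaker hypothesis than ours. Aida (1998) and Gross (2024) develop related spectral-gap estimates, the latter with dimension-free bounds for ground-state measures. Cattiaux & Guillin (2022) give explicit constants for small perturbations, and further bounds in terms of the perturbed Poincaré constant. Defective inequalities like (9), tightened by Rothaus's lemma, are standard in this literature. The new ingredient is Lemma 1. We know of no earlier bound with the exponent $\theta^2/2$ for a general log-Sobolev law.

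**Lipschitz transport maps.** For strongly log-concave laws, an argument of Miclo gives a dimension-dependent bound (Bardet et al., 2018). Fathi et al. (2024) and Brigati & Pedrotti (2024) construct dimension-free Lipschitz maps onto such perturbations. Gwóźdź (2026) obtains dimension-free estimates for the Brenier map. Maps transfer more properties than Theorem 1 does, but their Lipschitz constants cannot yield (2). By Gaussian isoperimetry, any map from a standard Gaussian onto the mixture (10) has Lipschitz constant at least $e^{\eta^2/2}$. That constant enters the log-Sobolev bound squared.

**Gaussian mixtures.** In the setting of Corollary 1, Chen et al. (2021) proved a dimension-free bound with exponential factor $e^{4R^2/t}$. The maps of Mikulincer & Shenfeld (2023) give $te^{R^2/t}$. The two-atom lower bound is known (Zimmermann, 2014).

**Transportation inequalities.** Stability under bounded perturbations is due to Gozlan et al. (2011) for Talagrand's inequality, and to Liu (2017) for the transportation–information inequality. Liu also characterizes the latter by a Lyapunov condition, which is related to (12). Splitting a density at a level and treating its bounded part by a Poincaré inequality follows Cattiaux & Guillin (2006). The proof of Theorem 2 uses the IMS localization formula (Simon, 1983) and exponential weights in the manner of Agmon (1982). We have not found the threshold in Theorem 4, the failure beyond it, or the exponent in Theorem 3 in earlier work.
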